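\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Xbb}{\mathbb X}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Fbb}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\suol}{\mathrm{SUOL}}

\title{Online Learning with Label-Oblivious Rules:\\ Reduction to Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{representant rule} predicts by copying the label of one earlier instance, which it selects without looking at any label. The nearest neighbor rule is the basic example. Blanchard and Cosson showed that the universal consistency of such a rule passes from binary classification to general bounded losses. We determine what these rules can learn on arbitrary sequences. For every class of finite VC dimension, and for no other class, any online learner can be converted into a representant rule that makes sublinearly many mistakes wherever the learner meets a given sublinear bound. In particular, a binary class is online learnable if and only if it is learnable by a nearest neighbor rule whose distance is computed from the unlabeled instances. With a fixed metric, only finite classes can be learned. For Littlestone dimension $L$ and dual shatter function $O(k^d)$, the optimal number of mistakes in $T$ rounds is of order $T^{1-1/d}(L\log(eT/L))^{1/d}$ in the worst case. This is a sharp online form of the Chazelle--Welzl theorem on spanning trees with low crossing number. We also prove an online regularity lemma that characterizes finite Littlestone dimension and uses an optimal number of cells. The reduction extends to real-valued classes, and the resulting rule can be made optimistically universal.
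\end{abstract}

\section{Introduction}

\paragraph{Problem setup.}
Instances $x_1,x_2,\ldots$ from a set $\Xcal$ arrive one at a time, and a learner predicts each value $h(x_t)$ before it is revealed. The target $h$ is an unknown member of a known class $\Hcal$ of functions from $\Xcal$ to a value space $(\Ycal,\ell)$. Following \citet{BC22}, we consider rules that predict $h(x_{\phi(t)})$, where the \emph{representant} $\phi(t)<t$ is a function of $x_1,\ldots,x_t$ alone. We call them \emph{representant rules}. The loss of such a rule on $x=(x_1,\ldots,x_T)$, and the best worst-case loss, are
\[
M_\phi(x,h)=\sum_{t=2}^T\ell\big(h(x_{\phi(t)}),h(x_t)\big),
\qquad
R_\Hcal(T)=\inf_\phi\ \sup_{x\in\Xcal^T,\ h\in\Hcal}M_\phi(x,h).
\]
We say that $\Hcal$ is \emph{learnable by a representant rule} if $R_\Hcal(T)=o(T)$. Unless stated otherwise, labels are binary and $M_\phi$ counts mistakes. The pairs $\{\phi(t),t\}$ form a spanning tree that is built online and is the same for all targets. The rule cannot react to its own mistakes.

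\paragraph{Prior work and motivations.}
In the universal learning framework of \citet{Han21}, the target is any measurable function and the instances form a stochastic process. \citet{BC22} proved that learnability in this framework does not depend on the value space when the loss is bounded. They singled out representant rules because their reduction leaves these rules unchanged. They also observed that the sets learned by nearest neighbor form an algebra, showed that on learnable processes it contains the intervals, and asked how large it is. \citet{Bla22} then found learnable processes on which nearest neighbor fails, and gave another representant rule that is universally consistent on all learnable processes. \citet{DS24} proved consistency of the plain rule for uniformly dominated processes on upper doubling spaces.

These results restrict the sequence. For instance, no deterministic sequence of distinct points is a learnable process. On arbitrary sequences, the known guarantees for nearest neighbor require the labels to be separated in a given metric \citep{KP95,DS24}, or to have a small cut in a given graph \citep{HLP08}. General learners need no such assumption: they succeed exactly when $\Hcal$ has finite Littlestone dimension \citep{Lit88}. The standard algorithms, however, rely on the labels to eliminate concepts. We ask whether this use of the labels is necessary.

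The offline version of the problem is classical. If any $k$ concepts cut $\Xcal$ into $O(k^d)$ cells, with $d>1$, then any $T$ points have a spanning tree in which each concept separates the endpoints of $O(T^{1-1/d})$ edges \citep{Wel88,CW89,Hau95}. The constructions, including the later ones of \citet{HP09} and \citet{CM22}, see all the points in advance. The same holds for the regularity lemmas for graphs of bounded VC dimension \citep{LS10,FPS19} and for stable graphs \citep{MS14,CJ26}. We are not aware of published versions in which each point must be placed irrevocably on arrival.

\paragraph{Contributions.}
Our main result reduces online learning to representant rules. Let $\tau_\Hcal(k)$ be the largest number of cells into which $k$ concepts of $\Hcal$ cut $\Xcal$. We say that $\Hcal$ has \emph{dual growth $(A,d)$}, where $d>1$, if $\tau_\Hcal(k)\le Ak^d$ for all $k\ge1$. Such a pair exists if and only if $\Hcal$ has finite VC dimension \citep{Ass83}. For $1\le M\le T$, put
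\[
\Psi_d(M,T)=T^{1-1/d}\big(M\log(eT/M)\big)^{1/d}.
\]
This quantity is $o(T)$ whenever $M=o(T)$.

\begin{theorem}\label{thm:reduction}
Let $\Hcal$ have dual growth $(A,d)$. For every deterministic online learner $f$ and all integers $1\le M\le T$, there is a representant rule $\phi$ such that
\[
M_\phi(x,h)\le C\,\Psi_d(M,T)
\]
for every $x\in\Xcal^T$ and $h\in\Hcal$ on which $f$ makes at most $M$ mistakes.

If $\Hcal$ has infinite VC dimension, there is no such reduction. For every $T=2^m$, there are a sequence and $T$ concepts such that one learner makes at most $\log_2T$ mistakes on each concept, while every representant rule makes at least $(T-1)/2$ mistakes on one of them.
\end{theorem}

The guarantee holds for each sequence and target separately. It therefore applies under any assumption on the instances, including to classes that are not learnable in the worst case. For the worst case, it leads to a characterization with sharp rates.

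\begin{theorem}\label{thm:rates}
A binary class is learnable by a representant rule if and only if its Littlestone dimension is finite. More precisely:
\begin{enumerate}
\item[(i)] If $\Ldim(\Hcal)=\infty$, then $R_\Hcal(T)=T-1$. If $\Ldim(\Hcal)\le L$ and $\Hcal$ has dual growth $(A,d)$, then $R_\Hcal(T)\le C\,\Psi_d(L,T)$ for all $T\ge L$.
\item[(ii)] For all integers $d\ge2$ and $L\ge2d^2$, there is a class $\Hcal_{d,L}$ of Littlestone dimension at most $L$ and dual growth $(4,d)$ such that $R_{\Hcal_{d,L}}(T)\ge c\,\Psi_d(L,T)$ for all $T\ge L$. This also holds in expectation for randomized rules.
\item[(iii)] For every infinite class of finite Littlestone dimension,
\[
\limsup_{T\to\infty}\frac{\log R_\Hcal(T)}{\log T}=1-\frac1{d^*},
\qquad\text{where } d^*=\limsup_{k\to\infty}\frac{\log\tau_\Hcal(k)}{\log k}.
\]
\end{enumerate}
\end{theorem}

Thus the Chazelle--Welzl theorem has an online form exactly for Littlestone classes. The exponent is unchanged, but a factor $(\log T)^{1/d}$ appears, and it is necessary even for a fixed class. The distance must also adapt to the sequence: with a fixed metric, nearest neighbor can be forced to err at every step on any infinite class (Proposition~\ref{prop:fixed}).

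Blanchard and Cosson reduced the value space to two points. Our method likewise reduces the instance space to finitely many points. An \emph{online partition} with $k$ cells assigns to each time $t$ a cell $c_t\in[k]$ that depends only on $x_1,\ldots,x_t$. It has \emph{error $\epsilon$ at horizon $T$} if, for every $x\in\Xcal^T$ and $h\in\Hcal$, some $\bar h:[k]\to\{0,1\}$ satisfies $h(x_t)=\bar h(c_t)$ for all but at most $\epsilon T$ times $t$. Let $k_\Hcal(\epsilon)$ be the least $k$ such that, for every $T$, such a partition exists.

\begin{theorem}\label{thm:partition}
We have $k_\Hcal(\epsilon)<\infty$ for all $\epsilon>0$ if and only if $\Ldim(\Hcal)<\infty$. If $\Ldim(\Hcal)\le L$ and $\Hcal$ has dual growth $(A,d)$, then for $0<\epsilon\le1$,
\[
k_\Hcal(\epsilon)\le C\,L\,\epsilon^{-d}\log(e/\epsilon).
\]
For $\Hcal_{d,L}$ and $\epsilon\le1/(8d^3)$, the reverse inequality holds with $c$ in place of $C$.
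\end{theorem}

Finally, we characterize learnability by representant rules for multiclass and real-valued classes (Theorem~\ref{thm:values}). We also show that the rule of Theorem~\ref{thm:rates}(i) can be made optimistically universal, at the cost of an arbitrarily slowly growing factor in its bound (Theorem~\ref{thm:processes}).

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} collects definitions and known tools, and explains why the direct approaches fail. Section~\ref{sec:reduction} proves the reduction and states its extensions. Section~\ref{sec:lower} proves that it is optimal, and Section~\ref{sec:partition} treats online partitions. The remaining proofs are in the appendices.

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$, $x_{\le t}=(x_1,\ldots,x_t)$ and $\ell_{01}(y,y')=\1(y\ne y')$. Classes are nonempty, and $L$ is always a positive integer. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $A$ and $d$. Their values may change from line to line.

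\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal setup}

\paragraph{Learners and dimensions.}
An online learner maps the past labeled instances and the current instance to a prediction. A complete binary tree with instances at its internal nodes is \emph{shattered} by $\Hcal$ if, along each branch, some concept gives every instance the label of the edge taken there. The Littlestone dimension $\Ldim(\Hcal)$ is the supremum of the depths of shattered trees. It is at least the VC dimension, and it equals the smallest mistake bound that a deterministic learner can guarantee on all sequences \citep{Lit88}. The dual shatter function is formally
\[
\tau_\Hcal(k)=\max_{h_1,\ldots,h_k\in\Hcal}\big|\{(h_1(x),\ldots,h_k(x)):x\in\Xcal\}\big|.
\]
Unless stated otherwise, representant rules are deterministic and may depend on the horizon.

\paragraph{Stochastic processes.}
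Suppose that $\Xcal$ is a separable metric space. A measurable rule, defined for all times, is \emph{consistent} for $h$ under a process $\Xbb$ if its average loss tends to zero almost surely. It is \emph{universally consistent} under $\Xbb$ if this holds for every measurable $h$. The processes that admit a universally consistent rule form the set $\suol$. A rule is \emph{optimistically universal} if it is universally consistent under all of them. These notions are used only in Theorem~\ref{thm:processes}.

\subsection{Packing bounds and experts}

Let $(\Ycal,\ell)$ be a metric space with $\ell\le1$. A finitely supported distribution $\pi$ on $\Hcal$ defines the pseudometric $\rho_\pi(x,x')=\Ebb_{h\sim\pi}\,\ell(h(x),h(x'))$. Points are \emph{$\delta$-separated} if their pairwise distances are at least $\delta$. We use the packing lemma in its dual form.

\begin{lemma}[\citealp{Hau95}; see {\citealp[Section 5.3]{Mat99}}]\label{lem:packing}
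If a binary class has dual growth $(A,d)$, there is $B=B(A,d)\ge1$ such that, for every $\pi$ and $0<\delta\le1$, every $\delta$-separated set for $\rho_\pi$ has at most $B\delta^{-d}$ points.
\end{lemma}

The lemma is usually stated for uniform $\pi$. The general case follows by repeating concepts and approximating the weights by rationals. Now define
\[
g(n)=1+\sup_{\pi}\ \sup_{x\in\Xcal^n}\ \sum_{t=2}^n\min_{s<t}\rho_\pi(x_s,x_t).
\]
The next estimate is the usual way of summing nearest neighbor distances, as in \citet{KP95}.

\begin{lemma}\label{lem:greedy}
If a binary class has dual growth $(A,d)$, then $g(n)\le Cn^{1-1/d}$.
\end{lemma}

\begin{proof}
Let $r_1=1$ and $r_t=\min_{s<t}\rho_\pi(x_s,x_t)$ for $t\ge2$. The points $x_t$ with $r_t\ge\delta$ are $\delta$-separated. By Lemma~\ref{lem:packing}, the $j$-th largest of $r_1,\ldots,r_n$ is at most $(B/j)^{1/d}$. Sum over $j\le n$ and use $d>1$.
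\end{proof}

An \emph{expert} $E$ outputs at time $t$ a value $E_t\in\Ycal$ that depends only on $x_{\le t}$. It \emph{$\gamma$-tracks $h$ up to time $t$} if $\ell(E_s,h(x_s))\le\gamma$ for all $s\le t$.

\begin{lemma}[\citealp{BPS09}]\label{lem:experts}
For a deterministic binary learner $f$ and integers $1\le M\le T$, there is a family of at most $(eT/M)^M$ experts with the following property. Whenever $f$ makes at most $M$ mistakes on $x\in\Xcal^T$ with target $h$, one of the experts $0$-tracks $h$ up to time $T$.
\end{lemma}

\begin{proof}
For each $I\subset[T]$ with $|I|\le M$, define an expert that runs $f$ with its own earlier outputs as labels, and flips the prediction of $f$ exactly at the times in $I$. If $I$ is the set of mistakes of $f$ on $(x,h)$, then by induction this expert outputs $h(x_t)$ at every time.
\end{proof}

\subsection{Why the direct approaches fail}

One might first look for a metric on $\Xcal$ that suits $\Hcal$. The following proposition, proved in Appendix~\ref{app:fixed}, rules this out. As in \citet{BC22}, ties go to the oldest point.

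\begin{proposition}\label{prop:fixed}
Let $\Hcal$ be an infinite binary class and $\rho$ a pseudometric on $\Xcal$. For every $T$, there are $x\in\Xcal^T$ and $h\in\Hcal$ on which the nearest neighbor rule for $\rho$ makes $T-1$ mistakes.
\end{proposition}

The offline construction does not apply directly either. It weights the concepts, picks the shortest edge among all remaining points, and doubles the weight of each concept that this edge crosses. Online, one endpoint of each edge is imposed by the sequence. Moreover, we do not know in advance which finite part of $\Hcal$ will matter. Lemma~\ref{lem:experts} offers a finite substitute, but experts are not concepts, and the packing lemma does not hold for them.

We deal with both difficulties by keeping the weights monotone. An expert contributes to the distance only while some concept explains its outputs. Afterwards its weight is frozen. All distances used during a block of time are then dominated by a single pseudometric $\rho_\pi$, determined in hindsight, to which Lemma~\ref{lem:greedy} applies. The reweighting comes from \citet{Wel88} and \citet{CW89}. Greedy choice against an exponential potential is a standard device in online routing \citep{AAFPW97}.

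\section{Reduction of online learning to nearest neighbor}\label{sec:reduction}

We prove the main estimate for a general value space.

\begin{theorem}\label{thm:general}
Let $(\Ycal,\ell)$ be a metric space with $\ell\le1$, let $\Hcal\subset\Ycal^\Xcal$, and let $\Ecal$ be a family of $N$ experts. For every $\gamma\ge0$ and integer $n\ge1$, there is a representant rule $\phi$ such that
\[
M_\phi(x,h)\le2\gamma T+2\big(g(n)+2\gamma n\big)\big(\lceil T/n\rceil+\log_2N\big)
\]
whenever $x\in\Xcal^T$, $h\in\Hcal$, and some expert $\gamma$-tracks $h$ up to time $T$.
\end{theorem}

\begin{proof}
Let $V_t$ be the set of experts that $\gamma$-track at least one member of $\Hcal$ up to time $t$. These sets decrease with $t$, and $V_t$ depends only on $x_{\le t}$. Put $\eta=1/(2g(n)+4\gamma n)\le1/2$ and $w_0(E)=w_1(E)=1/N$. At time $t\ge2$, define a pseudometric on $[t]$ by
\[
\rho_t(s,s')=\sum_{E\in V_t}w_{t-1}(E)\,\ell(E_s,E_{s'}).
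\]
Let $\phi(t)$ be the first $s<t$ that minimizes $\rho_t(s,t)$. Then update
\begin{equation}\label{eq:update}
w_t(E)=\begin{cases}
w_{t-1}(E)\big(1+\eta\,\ell(E_{\phi(t)},E_t)\big)&\text{if }E\in V_t,\\
w_{t-1}(E)&\text{otherwise.}
\end{cases}
\end{equation}
No label is used, so $\phi$ is a representant rule. The total weight $W_t=\sum_Ew_t(E)$ satisfies $W_0=W_1=1$ and
\begin{equation}\label{eq:increment}
W_t-W_{t-1}=\eta\,\rho_t(\phi(t),t)\qquad(t\ge2).
\end{equation}

Fix $x\in\Xcal^T$. For each expert $E$, choose $h_E\in\Hcal$ that $E$ $\gamma$-tracks up to the last time $t\le T$ with $E\in V_t$. If there is no such time, choose $h_E$ arbitrarily. For $b\le T$, let $\pi_b$ be the law of $h_E$ when $E$ is drawn with probability $w_b(E)/W_b$. If $E\in V_t$ and $s<t$, then
\[
\ell(E_s,E_t)\le\ell(h_E(x_s),h_E(x_t))+2\gamma.
\]
Since the weights never decrease, it follows that
\begin{equation}\label{eq:dominate}
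\rho_t(s,t)\le W_b\big(\rho_{\pi_b}(x_s,x_t)+2\gamma\big)\qquad\text{for } s<t\le T \text{ and } t-1\le b\le T.
\end{equation}

Split $[T]$ into $\lceil T/n\rceil$ blocks of at most $n$ consecutive times, and consider one block $\{a+1,\ldots,b\}$. Its first time increases the total weight by at most $\eta W_b$, because $\ell\le1$. For each later time $t$ of the block, the choice of $\phi(t)$ and \eqref{eq:dominate} give
\[
\rho_t(\phi(t),t)\le W_b\Big(\min_{a<s<t}\rho_{\pi_b}(x_s,x_t)+2\gamma\Big).
\]
Summing \eqref{eq:increment} over the block yields
\[
W_b-W_a\le\eta W_b\big(g(n)+2\gamma n\big)=W_b/2.
\]
The total weight therefore at most doubles in each block, and $W_T\le2^{\lceil T/n\rceil}$.

Now let $E$ be an expert that $\gamma$-tracks $h$ up to time $T$. It belongs to every $V_t$ with $t\le T$. Since $\log_2(1+z)\ge z$ on $[0,1]$,
\[
\eta\sum_{t=2}^T\ell(E_{\phi(t)},E_t)\le\log_2\big(Nw_T(E)\big)\le\log_2N+\lceil T/n\rceil.
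\]
Replacing the outputs of $E$ by the values of $h$ adds at most $2\gamma$ to each term of the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $K=\lceil M\log_2(eT/M)\rceil$. If $K>T$, the bound is trivial. Otherwise, apply Theorem~\ref{thm:general} to the experts of Lemma~\ref{lem:experts}, with $\gamma=0$ and $n=\lceil T/K\rceil\le2T/K$. Both $\lceil T/n\rceil$ and $\log_2N$ are at most $K$. By Lemma~\ref{lem:greedy},
\[
M_\phi(x,h)\le4Kg(n)\le CK^{1/d}T^{1-1/d}\le C\,\Psi_d(M,T).
\]

Suppose now that the VC dimension is infinite. Present a shattered set of $T=2^m$ points $(x_z)_{z\in\Fbb_2^m}$ in any order. For $a\in\Fbb_2^m$, choose a concept with $h_a(x_z)=\langle a,z\rangle$. The halving algorithm on these concepts makes at most $m$ mistakes. Any two of the points are separated by exactly half of the $h_a$. Hence the average of $M_\phi(x,h_a)$ over $a$ is $(T-1)/2$ for every $\phi$.
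\end{proof}

For a finite binary class, the concepts themselves can serve as experts. The rule then runs in time polynomial in $T$ and $|\Hcal|$, and makes at most $CT^{1-1/d}(\log(2|\Hcal|))^{1/d}$ mistakes.

\subsection{Value spaces and processes covered by the reduction}

Because the representants do not depend on the target, the rule learns much more than the class for which it was built. Let $(\Ycal,\ell)$ be a value space with loss at most $\bar\ell$. For any $m$, any $F:\{0,1\}^m\to\Ycal$ and any $h_1,\ldots,h_m\in\Hcal$,
\[
M_\phi\big(x,F(h_1,\ldots,h_m)\big)\le\bar\ell\sum_{i=1}^mM_\phi(x,h_i).
\]
Indeed, the two values compared at time $t$ coincide unless some $h_i$ separates $x_{\phi(t)}$ from $x_t$. The rule needs no knowledge of $m$, $F$ or $\Ycal$. Beyond binary labels, we also obtain exact characterizations.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(i)] Let $\Ycal$ be any set with the loss $\ell_{01}$, let $\Hcal\subset\Ycal^\Xcal$, and put $\Hcal'=\{\1(h(\cdot)\in\sigma):h\in\Hcal,\ \sigma\subset\Ycal\}$. Then $R_{\Hcal'}\le R_\Hcal\le2R_{\Hcal'}$. In particular, $\Hcal$ is learnable by a representant rule if and only if $\Ldim(\Hcal')<\infty$.
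\item[(ii)] A class $\Hcal\subset[0,1]^\Xcal$ with the absolute loss is learnable by a representant rule if and only if its sequential fat-shattering dimension is finite at every scale.
\end{enumerate}
\end{theorem}

The condition in (ii) is the one that characterizes agnostic online learnability \citep{RST10}. Part (i) uses the random subset of labels of \citet{BC22}. Both parts are proved in Appendix~\ref{app:values}. The next result returns to stochastic processes and is proved in Appendix~\ref{app:processes}. Countability is assumed only to ensure measurability.

\begin{theorem}\label{thm:processes}
Let $\Xcal$ be a separable metric space and $\Hcal$ a countable class of Borel binary concepts with dual growth $(A,d)$.
\begin{enumerate}
\item[(i)] Let $f$ be a measurable deterministic learner and let $M(T)=o(T)$. There is a representant rule that is consistent for $h\in\Hcal$ under $\Xbb$ whenever, almost surely, $f$ makes at most $M(T)$ mistakes in the first $T$ rounds for all large $T$.
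\item[(ii)] Suppose that $\Ldim(\Hcal)\le L$, and let $\omega(T)\ge1$ increase to infinity. There is a single representant rule with the following two properties. It is optimistically universal for every separable near-metric value space with bounded loss. It makes at most $C\,\omega(T)\Psi_d(L,T)$ mistakes for all $T\ge L$, $x\in\Xcal^T$ and $h\in\Hcal$.
\end{enumerate}
\end{theorem}

\section{Optimality of the reduction}\label{sec:lower}

We construct a sequence that reveals a hidden slope one digit at a time. Each digit is preceded by a grid of points on which no representant is useful. The labels, in contrast, identify the slope after a bounded number of mistakes, because two points determine a line. The number of digits gives the logarithmic factor.

\paragraph{The class.}
Fix integers $d\ge2$ and $L\ge2d^2$. Let $J=\lfloor L/(2d^2)\rfloor$ and $\Sigma=\{0,\ldots,d-1\}$. For each $r\ge1$, choose a prime $q=q_r$ with $d^{r+1}\le q\le2d^{r+1}$. A \emph{line} is a pair $(a,b)$ with $a\in\Fbb_q$ and $b\in\{0,\ldots,d^{r+1}-1\}$. We view the slope $b$ both as an element of $\Fbb_q$ and as its base-$d$ word $b_1\cdots b_{r+1}$. Let $\Lambda_r$ be the set of lines. For $i\in[r]$, $v\in\Sigma^i$ and $u\in\Fbb_q$, define the \emph{pencil}
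\[
S(v,u)=\{(a,b)\in\Lambda_r:\ b\text{ begins with }v,\ \ a+ib=u\}.
\]
Two pencils with different indices share at most one line. If their words have equal length, they are disjoint. If the lengths are $i\ne i'$, the two linear equations have a unique common solution, since $r<q$.

An instance is a tuple $(r,p,v,u)$ with
\[
p\in\Lambda_r^{j-1},\qquad v\in\Sigma^{i-1},\qquad u=(u_\kappa)_{\kappa\in\Sigma}\in\Fbb_q^{\Sigma},
\]
for some $j\in[J]$ and $i\in[r]$. We call $p$ its \emph{prefix}, and the $d$ sets $S(v\kappa,u_\kappa)$, $\kappa\in\Sigma$, its \emph{pencils}. The class $\Hcal_{d,L}$ has one concept $h_\lambda$ for each $r$ and each $\lambda=(\lambda_1,\ldots,\lambda_J)\in\Lambda_r^J$. This concept vanishes on instances with a different $r$, and
\[
h_\lambda(r,p,v,u)=1\iff p=(\lambda_1,\ldots,\lambda_{j-1})\ \text{ and }\ \lambda_j\in\bigcup_{\kappa\in\Sigma}S(v\kappa,u_\kappa).
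\]

\begin{lemma}\label{lem:class}
The class $\Hcal_{d,L}$ has dual growth $(4,d)$ and Littlestone dimension at most $L$.
\end{lemma}

\begin{proof}
\emph{Dual growth.} Fix a set $\Kcal$ of $k$ concepts. For an instance $(r,p,v,u)$, let $Z\subset\Kcal$ consist of the concepts equal to $1$ on it. We count the nonempty sets $Z$ according to the $j$-th lines of their members.
\begin{itemize}
\item These lines are all equal. Then $Z$ consists of the concepts of $\Kcal$ with a given $r$ and given first $j$ lines. Any two such sets are nested or disjoint, so there are at most $2k-1$ of them.
\item These lines are not all equal, but lie in a single pencil of the instance. Choose two members of $Z$ with different $j$-th lines. They determine $r$, the index $j$ at which they first differ, the prefix $p$, and the unique pencil containing both lines. Hence they determine $Z$. This gives at most $\binom k2$ sets.
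\item These lines meet at least two pencils of the instance. Choose one member of $Z$ for each pencil that is met. The chosen concepts again determine $r$, $j$ and $p$. The longest common prefix of their $j$-th slopes is $v$, which determines $i$. Each chosen line $(a,b)$ then determines its pencil $S(vb_i,a+ib)$. So $Z$ is determined by at most $d$ concepts, which gives at most $k^d$ sets.
\end{itemize}
Including the empty set, the total is at most $2k+\binom k2+k^d\le4k^d$.

\emph{Littlestone dimension.} First suppose that $r$ and $p=(\lambda_1,\ldots,\lambda_{j-1})$ are known, and consider only instances with this $r$ and this prefix. Predict $0$ until the first mistake. The line $\lambda_j$ is then known to lie in one of $d$ pencils, which we try in turn. When trying $S$, predict $1$ exactly on the instances that have $S$ among their pencils. If $\lambda_j\in S$, a mistake leaves at most $d$ candidate lines, because every other pencil meets $S$ at most once. Following a surviving candidate then causes at most $d-1$ further mistakes. We may therefore abandon $S$ after $d+1$ mistakes, or when no candidate survives. This procedure makes at most $1+d(d+1)$ mistakes.

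In general, predict $0$ until the first positive label, which reveals $r$. From then on, let $p$ be the longest prefix of a positive instance seen so far. Run the above procedure on instances with prefix $p$, and restart it whenever $p$ grows. Predict $0$ on longer prefixes. All other labels are determined by $r$ and $p$. The prefix $p$ takes at most $J$ values, and reaching each costs one mistake. The total is at most $J(d^2+d+2)\le2d^2J\le L$.
\end{proof}

\paragraph{The sequence.}
Fix $r$ and draw $\lambda$ uniformly from $\Lambda_r^J$. The sequence has phases $(j,i)\in[J]\times[r]$, in lexicographic order. In phase $(j,i)$, let $p=(\lambda_1,\ldots,\lambda_{j-1})$ and let $v$ consist of the first $i-1$ digits of the slope of $\lambda_j$. Present the $q^d$ instances $(r,p,v,u)$, with $u$ in a fixed order. The total length is $T_r=Jrq^d$.

\begin{lemma}\label{lem:far}
For all $s<t\le T_r$, we have $\Pbb\big[h_\lambda(x_s)\ne h_\lambda(x_t)\mid x_{\le t}\big]\ge1/(dq)$.
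\end{lemma}

\begin{proof}
Let $t$ belong to phase $(j,i)$, and write $\lambda_j=(a,b)$. Let $u$ and $u'$ be the last entries of $x_t$ and $x_s$. Conditioning on $x_{\le t}$ amounts to fixing $\lambda_1,\ldots,\lambda_{j-1}$ and $b_1,\ldots,b_{i-1}$. The variables $a,b_i,\ldots,b_{r+1}$ remain independent and uniform. We have $h_\lambda(x_t)=1$ exactly when $a+ib=u_{b_i}$, which has probability $1/q$.

If $s$ belongs to a phase $(j',i')$ with $j'<j$, the conditioning fixes $h_\lambda(x_s)$. The labels then differ with probability at least $\min(1/q,1-1/q)=1/q$.

If $s$ belongs to a phase $(j,i')$ with $i'<i$, condition also on $b_i$. The pair $(a,b)$ is then uniform over at least $dq$ values. At most one of them satisfies both $a+ib=u_{b_i}$ and $a+i'b=u'_{b_{i'}}$. The labels differ with probability at least $1/q-1/(dq)\ge1/(dq)$.

If $s$ belongs to phase $(j,i)$, choose $\kappa$ with $u_\kappa\ne u'_\kappa$. The labels differ on the event $\{b_i=\kappa,\ a+ib=u_\kappa\}$, which has probability $1/(dq)$.
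\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) If $\Ldim(\Hcal)=\infty$, an adversary can walk down a shattered tree of depth $T$ and contradict every prediction from time $2$ on. If $\Ldim(\Hcal)\le L$, apply Theorem~\ref{thm:reduction} to a learner with mistake bound $L$. Every class of finite Littlestone dimension has finite VC dimension, and hence some dual growth $(A,d)$. This proves the characterization.

(ii) Given $x_{\le t}$, the choice $\phi(t)$ of a possibly randomized rule is independent of $\lambda$. By Lemma~\ref{lem:far}, the rule errs at each time $2\le t\le T_r$ with probability at least $1/(dq_r)$.

If $T\ge T_1$, take the largest $r$ with $T_r\le T$ and extend the sequence arbitrarily to length $T$. Since $T_{r+1}\le2(2d)^dT_r$, we have $T\asymp T_r$. Also $J\asymp L$, so $T/L\asymp rq_r^d$ and $r\asymp\log(eT/L)$. The expected number of mistakes is at least
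\[
\frac{T_r-1}{dq_r}=\frac{T_r-1}{d}\Big(\frac{Jr}{T_r}\Big)^{1/d}\ge c\,\Psi_d(L,T).
\]
If $L\le T<T_1$, use the first $T$ instances of the sequence with $r=1$. This gives $(T-1)/(dq_1)\ge cT\ge c\,\Psi_d(L,T)$. In both cases, some fixed $\lambda$ is at least as bad as the average.

(iii) An infinite class distinguishes infinitely many points. Given finitely many concepts, another concept therefore splits one of their cells. Thus $\tau_\Hcal(k)\ge k+1$ and $1\le d^*<\infty$. For every $d>d^*$, the class has dual growth $(A,d)$ for some $A$, so (i) gives the upper bound on the exponent.

For the lower bound, take $k$ concepts with $T=\tau_\Hcal(k)$ cells and present one point from each cell. At every time $t\ge2$, the rule errs for at least one of these concepts. Hence $R_\Hcal(T)\ge(T-1)/k$. Let $k\to\infty$ along a subsequence with $\log\tau_\Hcal(k)/\log k\to d^*$.
\end{proof}

\section{Reduction to a finite instance space}\label{sec:partition}

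We first build a partition whose size grows logarithmically with the horizon. We then remove this dependence by sampling, using the following adversarial law of large numbers.

\begin{theorem}[\citealp{ABDMNY21}]\label{thm:sampling}
There is an absolute constant $C_0$ with the following property. Let a family of sets have Littlestone dimension at most $L'$, where $L'\ge1$. Let $m\ge C_0L'/\epsilon^2$ and $T\ge2m$. Draw a uniformly random set $I\subset[T]$ of size $m$, and let each $z_t$ be a function of $I\cap[t-1]$. With probability at least $1/2$, simultaneously for all sets in the family, the frequencies in $(z_t)_{t\in I}$ and in $(z_t)_{t\le T}$ differ by at most $\epsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Suppose that $\Ldim(\Hcal)\le L$ and that $\Hcal$ has dual growth $(A,d)$. It suffices to achieve error $5\epsilon$. Put
\[
m=\lceil C_1L\epsilon^{-d-2}\rceil,\qquad K=\lceil L\log_2(2em/L)\rceil,\qquad k_0=\lceil3KB(2/\epsilon)^d\rceil.
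\]
For a large enough $C_1=C_1(A,d)$, we have $m\ge5C_0L/\epsilon^2$ and $K/\epsilon\le k_0\le\epsilon m$. Moreover, $k_0\le CL\epsilon^{-d}\log(e/\epsilon)$. Lemma~\ref{lem:experts} provides at most $2^K$ experts such that, on every sequence of length at most $2m$, each concept is $0$-tracked by one of them.

\emph{Step 1: short horizons.} Consider a horizon $n$ with $K/\epsilon\le n\le2m$. We use the weights and distances of Section~\ref{sec:reduction}, with $\gamma=0$ and $\eta=K/(\epsilon n)\le1$, but change how representants are chosen. Call time $1$ an \emph{exemplar}. At time $t\ge2$, if some exemplar $s$ satisfies $\rho_t(s,t)\le\epsilon W_{t-1}$, let $\phi(t)$ be the first such $s$ and apply \eqref{eq:update}. Otherwise, make $t$ an exemplar and leave the weights unchanged. The weights never decrease, so \eqref{eq:dominate} still holds.

By \eqref{eq:increment}, $W_n\le(1+\eta\epsilon)^n\le e^K$. Suppose that $h$ separates $x_t$ from $x_{\phi(t)}$ at $Q$ non-exemplar times. The expert that tracks $h$ shows that $2^{-K}(1+\eta)^Q\le e^K$. Hence $Q\le3K/\eta=3\epsilon n$.

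To count the exemplars $t$, group them by the integer $i$ with $2^i\le W_{t-1}<2^{i+1}$. There are at most $3K$ groups. Fix one, and let $b+1$ be its last member. For two members $s<t$, inequality \eqref{eq:dominate} gives
\[
\epsilon2^i<\rho_t(s,t)\le W_b\,\rho_{\pi_b}(x_s,x_t)\le2^{i+1}\rho_{\pi_b}(x_s,x_t).
\]
The group is therefore $(\epsilon/2)$-separated. By Lemma~\ref{lem:packing}, there are at most $k_0$ exemplars in all.

Give each exemplar its own cell, and put every other time in the cell of its representant. This handles $K/\epsilon\le T\le2m$. If $T<K/\epsilon$, give every time its own cell.

\emph{Step 2: long horizons.} Let $T>2m$. On $\Xcal^2\cup\{\bot\}$, consider the sets
\[
D_h=\{\bot\}\cup\{(x,x'):h(x)\ne h(x')\},\qquad h\in\Hcal.
\]
This family has Littlestone dimension at most $5L$. Indeed, suppose that it shatters a tree of depth $n\ge5L$. The point $\bot$ cannot occur in the tree. For each branch, choose a concept that realizes it, and run a learner with mistake bound $L$ on the $2n$ instances along the branch. The positions of its mistakes determine, one after another, the labels and the edges of the branch. Thus $2^n\le(2en/L)^L$, which is false for $n\ge5L$.

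Draw $I$ as in Theorem~\ref{thm:sampling}, and run Step 1 with horizon $m$ on the sampled instances only. At each time $t$, compute what that procedure would do if $x_t$ were its next instance. If it would choose an exemplar $x_s$, put $t$ in the cell of that exemplar and set $z_t=(x_t,x_s)$. Otherwise, put $t$ in one additional cell and set $z_t=\bot$. Advance the procedure only if $t\in I$. This uses at most $k_0+1$ cells.

By Step 1, every $D_h$ has frequency at most $(k_0+3\epsilon m)/m\le4\epsilon$ in the sample. Suppose that an adversary chooses each $x_t$ as a function of the earlier cells. Then $z_t$ is a function of $I\cap[t-1]$. By Theorem~\ref{thm:sampling}, with positive probability every $D_h$ has frequency at most $5\epsilon$ in the whole sequence. On this event, for each $h$, labeling each exemplar's cell by the value of $h$ at the exemplar causes at most $5\epsilon T$ errors.

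Now view partitioning as a game in which the adversary chooses instances and the other player chooses among $k_0+1$ cells. The game has finitely many rounds and perfect information, so one player has a deterministic winning strategy. A winning strategy for the adversary would defeat our randomized procedure with probability one. Hence there is a deterministic online partition with error $5\epsilon$.

\emph{Step 3: lower bounds.} Take an online partition with $k$ cells and error $\epsilon$ at horizon $T$. If $t$ is not the first time in its cell, let $\phi(t)$ be the preceding time in that cell. Each time belongs to at most two such pairs $\{\phi(t),t\}$. So every concept separates at most $2\epsilon T$ of the pairs, and $R_\Hcal(T)\le k+2\epsilon T$. If $k_\Hcal(1/4)<\infty$, Theorem~\ref{thm:rates}(i) therefore gives $\Ldim(\Hcal)<\infty$.

For $\Hcal_{d,L}$ and $\epsilon\le1/(8d^3)$, take the largest $r$ with $q_r\le1/(4d\epsilon)$. Then $q_r\asymp1/\epsilon$ and $r\asymp\log(e/\epsilon)$. Use the random sequence of Section~\ref{sec:lower}, with $T=T_r$. Whether $t$ is the first time in its cell is determined by $x_{\le t}$. By Lemma~\ref{lem:far}, the concept $h_\lambda$ separates at least $(T-k)/(dq_r)$ of the pairs in expectation. Thus $(T-k)/(dq_r)\le2\epsilon T$, and
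\[
k\ge T/2=Jrq_r^d/2\ge c\,L\,\epsilon^{-d}\log(e/\epsilon).\qedhere
\]
\end{proof}

The cells do not depend on the labels, so they can also be used with noisy or adversarial responses. Running exponential weights over the two constant predictions in each cell gives expected regret at most $\epsilon T+O(\sqrt{k_\Hcal(\epsilon)T})$ against $\Hcal$.

\section{Conclusion}

Representant rules can learn every online learnable binary or real-valued class. One online spanning tree, built from the unlabeled instances, serves all targets at once. For binary classes, the Littlestone dimension decides whether such a tree exists, and the dual shatter function determines the exponent of its mistake bound.

Some questions remain. Our rule enumerates experts, and we do not know when it has an efficient implementation for infinite classes. The logarithm in Theorem~\ref{thm:rates} is necessary for some classes, and it would be interesting to describe them. Finally, our results concern the whole family of representant rules. They do not settle the questions of \citet{BC22} about which targets and processes suit the plain Euclidean nearest neighbor rule.

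\appendix

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
Since $\Hcal$ is infinite, there is an infinite set of points, any two of which are separated by a concept. Choose a concept $h_1$ that is not constant on this set. One of its two sides is infinite. Pick $z_1$ on the other side, and repeat within the infinite side. We obtain points $z_i$ and concepts $h_i$ with $h_i(z_i)\ne h_i(z_j)$ for all $j>i$. By Ramsey's theorem, we may pass to an infinite subsequence on which each of the statements
\[
\text{(a)}\ \ \rho(z_j,z_i)\le\rho(z_j,z_k),\qquad\qquad\text{(b)}\ \ h_j(z_i)=h_j(z_j)
\]
holds either for all $i<j<k$ or for none.

If (a) holds, present $z_1,z_T,z_{T-1},\ldots,z_2$. The representant is always $z_1$, so the rule errs at every time $t\ge2$ for the target $h_1$.

If (a) fails, present $z_{T+1},z_1,\ldots,z_{T-1}$. The representant is always $z_{T+1}$. This point is separated from all the others by $h_T$ if (b) holds, and by $h_{T+1}$ if (b) fails.
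\end{proof}

\section{Proof of Theorem~\ref{thm:values}}\label{app:values}

\begin{proof}
(i) A mistake for $\1(h(\cdot)\in\sigma)$ is a mistake for $h$, so $R_{\Hcal'}\le R_\Hcal$. Conversely, fix $x$ and $h$, and let $\sigma$ be a uniformly random subset of the labels that occur. It separates any two distinct labels with probability $1/2$. Since $\phi$ does not depend on $\sigma$,
\[
M_\phi(x,h)=2\,\Ebb_\sigma M_\phi\big(x,\1(h(\cdot)\in\sigma)\big).
\]
Thus $R_\Hcal\le2R_{\Hcal'}$, and Theorem~\ref{thm:rates} gives the characterization.

(ii) Consider a complete binary tree of depth $T$ with an instance and a real threshold at each internal node. Write $x_t$ and $\theta_t$ for those met at step $t$ along a branch $\xi\in\{\pm1\}^T$; they depend only on $\xi_{<t}$. The tree is \emph{$\alpha$-shattered} if, for each $\xi$, some $h_\xi\in\Hcal$ satisfies $\xi_t(h_\xi(x_t)-\theta_t)\ge\alpha/2$ for all $t$. The sequential fat-shattering dimension at scale $\alpha$ is the supremum of the depths of such trees.

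Suppose that it is finite at every scale. We use three known facts.
\begin{itemize}
\item For each fixed $\gamma>0$, there is a family of experts, of size polynomial in $T$, such that on every sequence each $h\in\Hcal$ is $\gamma$-tracked up to time $T$ by one of them \citep{RST10}.
\item If a bounded class has finite ordinary fat-shattering dimension at every scale, then so does its dual class $\{h\mapsto h(x):x\in\Xcal\}$ \citep{KS23}.
\item If a bounded class has finite fat-shattering dimension at every scale, then for each $\delta>0$ its $\delta$-separated subsets in $L^2(\pi)$ have size at most some $P(\delta)$, uniformly over distributions $\pi$ \citep{MV03}.
\end{itemize}
The ordinary dimension is at most the sequential one, and $L^1$ distances are at most $L^2$ distances. The last two facts therefore bound the size of every $\delta$-separated set for $\rho_\pi$ by $P(\delta)$. The argument of Lemma~\ref{lem:greedy} gives $g(n)\le P(\delta)+\delta n$, so $g(n)=o(n)$. By the first fact and Theorem~\ref{thm:general},
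\[
\limsup_{T\to\infty}\frac{R_\Hcal(T)}T\le6\gamma+\frac{2g(n)}n
\]
for all $\gamma>0$ and $n\ge1$. Hence $R_\Hcal(T)=o(T)$.

Conversely, suppose that for some $\alpha>0$ there are $\alpha$-shattered trees of every depth. Take one of depth $T$, and a representant rule with worst-case loss $R$. Round each $y\in[0,1]$ to $\lfloor y/\alpha+U\rfloor$, where $U$ is uniform on $[0,1)$. Two values $y,y'$ are rounded differently with probability at most $|y-y'|/\alpha$. By averaging and Markov's inequality, we can fix $U$ so that the following holds for at least half of the branches $\xi$: the rounded values of $h_\xi(x_t)$ and $h_\xi(x_{\phi(t)})$ differ at no more than $Q=\lfloor2R/\alpha\rfloor$ times.

For such a branch, record these times, the rounded values at these times, and the rounded value at time $1$. This record determines the branch. Indeed, $\xi_{<t}$ determines $x_{\le t}$ and hence $\phi(t)$. The record and the earlier rounded values then give the rounded value at time $t$. This value determines $\xi_t$, since numbers at distance at least $\alpha$ are always rounded differently. There are at most $2+1/\alpha$ rounded values, so
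\[
2^{T-1}\le(2+1/\alpha)^{Q+1}\sum_{i\le Q}\binom Ti.
\]
If $R=o(T)$, the right side is $2^{o(T)}$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:processes}}\label{app:processes}

\begin{proof}
Since $\Hcal$ is countable, the events $\{E\in V_t\}$ are measurable whenever the experts are. The rules of Theorem~\ref{thm:reduction} are therefore measurable whenever $f$ is.

(i) We may assume that $M(T)$ is an integer between $1$ and $T$. Let $\phi_j$ be the rule of Theorem~\ref{thm:reduction} for horizon $2^j$ and bound $M(2^j)$. For $2^{j-1}<t\le2^j$, use the representant $\phi_j(t)$, computed by simulating $\phi_j$ from time $1$. Under the hypothesis, $M_{\phi_j}(\Xbb_{\le2^j},h)=o(2^j)$ almost surely. Summing over $j\le\lceil\log_2T\rceil$ gives $o(T)$ mistakes.

(ii) The optimal learner of \citet{Lit88} predicts a label for which the consistent concepts have the largest Littlestone dimension. It is measurable, because these concepts have dimension at least $k$ exactly when they include one of the countably many finite subclasses of dimension at least $k$. Apply the doubling construction of (i) to this learner, with $M(T)=\min(L,T)$. Summing a geometric series shows that the resulting rule $\phi$ makes at most $C\,\Psi_d(L,T)$ mistakes by every time $T\ge L$.

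We now modify $\phi$ into a rule $\psi$. If $x_t$ has appeared before, $\psi$ copies its first occurrence. Call the other times \emph{fresh}. Fix a countable base of $\Xcal$, and let $\mathcal P_k$ be the partition generated by its first $k$ sets. Put $k(t)=\lfloor\log_2\min(\omega(t),\sqrt t)\rfloor$. Group the fresh times by the value $k(t)$ and by the cell of $\mathcal P_{k(t)}$ that contains $x_t$. At most $2\min(\omega(T),\sqrt T)$ groups are opened by time $T$.

At the first time of a group, $\psi$ copies time $1$. Within each group, run a separate copy of $\phi$. When this copy attaches $t$ to $s$, let $\psi(t)$ be the last earlier time that it attached to $s$, or $s$ itself if there is none. Within its group, each time now serves as a representant at most twice. Limiting reuse in order to obtain universal consistency is the idea of \citet{Bla22}.

A mistake of $\psi$ within a group implies a mistake of $\phi$, either at the same time or at the previous time attached to the same representant. So the number of mistakes in each group at most doubles. Summing over the groups proves the bound $C\,\omega(T)\Psi_d(L,T)$.

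It remains to prove optimistic universality. Let $\Xbb\in\suol$. By \citet{Han21}, for every countable measurable partition, $\Xbb$ almost surely visits $o(T)$ cells by time $T$. \citet{BHJ23} showed that this implies
\begin{equation}\label{eq:fresh}
\Ebb\,\hat\mu(G_k)\to0\ \text{ for all Borel }G_k\downarrow\emptyset,\qquad\text{where }\ \hat\mu(G)=\limsup_{T\to\infty}\frac1T\big|\{t\le T\text{ fresh}:X_t\in G\}\big|.
\end{equation}
Let $\mathcal F$ be the family of Borel sets whose indicators $\psi$ learns consistently under $\Xbb$. A set in the algebra generated by the base has constant indicator on each group with $k(t)$ large enough. Apart from finitely many times, its mistakes occur only when a group is opened. Hence it belongs to $\mathcal F$.

Repeated instances cause no mistakes, and each fresh time belongs to at most three pairs $\{\psi(t),t\}$ within its group. For every Borel set $G$ and every $G'\in\mathcal F$, we therefore have
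\[
\limsup_{T\to\infty}\frac1TM_\psi(\Xbb_{\le T},\1_G)\le3\,\hat\mu(G\triangle G')\qquad\text{almost surely}.
\]
By \eqref{eq:fresh}, $\mathcal F$ is closed under monotone limits. By the monotone class theorem, it contains every Borel set. Thus $\psi$ is universally consistent under $\Xbb$ for binary classification.

Finally, \citet[Section 3.1]{BC22} proved that a representant rule that is universally consistent under $\Xbb$ for binary classification is universally consistent under $\Xbb$ for every separable near-metric value space with bounded loss. This completes the proof.
\end{proof}

\end{document}
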